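# Approximation Schemes for Periodic Robot Scheduling on Tree-Like and Spatial Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ robots repeat fixed programs with a common period, may wait arbitrarily long between motions, and must avoid collisions. Helmberg, Hofmann, and Wenzel showed that minimizing the period is *NP*-hard. We study this problem in terms of the *layout*, the graph that joins two robots if they can collide.

Assume first that collisions are given by tables of incompatible motions, so that a waiting robot is never in the way. We obtain a polynomial-time approximation scheme for layouts of bounded degree and bounded treewidth, with arbitrarily many robots and arbitrary durations and tables. Unless $P=NP$, no other bounded-degree class closed under topological minors has such a scheme. For every hyperfinite class of layouts and every fixed $\varepsilon>0$, we find a $(1+\varepsilon)$-approximation in time $f(k)$ times a polynomial whose degree does not depend on $k$. This covers robots of bounded reach placed at bounded density in the plane or in space. If waiting robots can block others, but every robot has a home position, we obtain corresponding guarantees with an additive error, and we show that avoiding such an error is *NP*-hard. The algorithms rest on one structural result: at small cost, a schedule can be cut along slanted fronts into pieces that each involve a bounded number of robots.

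**Keywords.** periodic scheduling, robot coordination, approximation schemes, treewidth, hyperfinite graphs

## 1 Introduction

We consider the Cycle Time Minimization Problem (CTMP) of Helmberg, Hofmann, and Wenzel [12]. The trajectories of the robots in a production plant are fixed. One has to decide where and how long each robot waits, so that no collision occurs and the common period is as short as possible. In [12], this task is reformulated as a variant of the Periodic Event Scheduling Problem (PESP) of [21], proved *NP*-hard, and solved by integer programming.

**The plants under consideration.** The hardness proof in [12] encodes graph coloring and lets arbitrary pairs of robots interact. In a real plant, a robot can only meet the few robots mounted near it. For wafer fabrication, linear and tree-like arrangements lead to polynomial algorithms [3, 26]. As [12] points out, the interactions in the CTMP are more complex. Even two neighbors may have an arbitrary pattern of conflicts. This raises the question of whether the arrangement of the robots alone can make the problem tractable.

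Two simple approaches set the baseline. One can color the layout and let the color classes take turns, which loses a factor of two already for a line of robots. Or one can round the durations and search the joint state space, in the spirit of the coordination diagrams of [18]. This gives a $(1+\varepsilon)$-approximation, but the number $k$ of robots appears in the exponent of the running time.

**Contributions to the approximation of cycle times.** Call a plant *tabular* if every collision constraint forbids two single motions to run simultaneously. This is the input format described in the introduction of [12]. The formal model there also lets a waiting robot block others. Write $T^*$ for the minimum period and $|I|$ for the input size. Assuming unrestricted waiting times, we prove the following for each fixed $\varepsilon>0$.

1. For tabular plants whose layouts have bounded degree and bounded treewidth, a period of at most $(1+\varepsilon)T^*$ can be found in polynomial time (Theorem 12). Among bounded-degree classes closed under topological minors, bounded treewidth is also necessary unless $P=NP$ (Theorem 16).
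2. For tabular plants with layouts in a hyperfinite class, such a period can be found in time $f(k)\,|I|^{O(1)}$ (Theorem 15). This includes bounded-degree planar layouts, and robots of bounded reach and density in any fixed dimension. Bounded degree alone does not suffice under the Exponential Time Hypothesis (Theorem 17).
3. For general plants with home positions and layouts in a hyperfinite class, we obtain the same bound up to an additive error proportional to the longest travel time between two safe waiting points. The factor is $O(\log k)$, and it is constant for the examples in items 1 and 2 (Theorem 13). An additive error cannot be avoided in polynomial time unless $P=NP$, even at degree four and treewidth two (Theorem 18).

The usual route to approximation schemes on sparse graphs is to delete a small separator and solve the pieces; see [15], [4], and, for the classes considered here, [20]. This works for objectives that are sums. It fails for a period, because the deleted robots still need a full round, and giving them a separate turn can double the period. We therefore let the separators move through the plant as time passes, so that every robot stands still only briefly.

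Slanted cuts of space-time are familiar from stencil computations [9], where the dependencies are known in advance. Here the order of conflicting motions is the unknown, and the cuts must suit every schedule at once. Our construction of the cuts uses weighted separators in hyperfinite classes, whose existence is due to [8] and [20].

For robots on fixed paths, [2] gives integer programs and [1] studies the complexity of feasibility. The treewidth algorithms for the PESP in [14] concern the event network, whose treewidth is unbounded already for two robots. The non-periodic version of the tabular problem contains the job shop problem. That problem is *NP*-hard for three jobs [23]. It has an approximation scheme when the number of machines and the number of operations per job are both fixed [13], and neither restriction can simply be dropped [16]. Conflict graphs that separate entire jobs are treated in [24]. We are not aware of an earlier approximation scheme, periodic or not, that restricts only the layout and allows arbitrarily many interacting robots or jobs.

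**Outline.** Section 2 fixes the model and the classes of layouts. Section 3 introduces sweeps, our moving separators, and Theorem 9 characterizes the classes that have them. Section 4 turns sweeps into algorithms. Section 5 contains the hardness results.

## 2 Modeling Plants and Layouts

Let $R$ be a set of $k\ge2$ robots. Each robot has a cyclic sequence of *transitions* $a$ with positive integer durations $l_a$. Consecutive transitions meet in a *state*, where the robot may wait. One pass through the sequence is a *round*. A *segment* is a nonempty sequence of consecutive transitions, at most one round long. A *collision constraint* is a pair of segments of different robots. We unroll each program into a two-sided infinite sequence, and a constraint applies to all copies of its two segments.

**Definition 1 (CTMP).** A *schedule* with period $T$ assigns a real starting time $x_a$ to each unrolled transition. It satisfies $x_b\ge x_a+l_a$ whenever $b$ succeeds $a$, and the copy of $a$ in the next round starts at $x_a+T$. The segment from $a$ to $b$ *occupies* the open interval $(x_a,x_b+l_b)$. The schedule is *feasible* if colliding segments always occupy disjoint intervals. The CTMP asks for a feasible schedule of minimum period $T^*$.

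This is the problem of [12] with inactive upper bounds, which is the case in their application (see their Remark 9). They use integer times. By Lemma 3(a), this only rounds the period up to the next integer.

**Definition 2.** A state is *safe* if it is not an inner state of any segment occurring in a constraint. Let $\beta$ be the largest total duration between two consecutive safe states of a robot. A plant is *tabular* if all segments in its constraints are single transitions. The *layout* $H$ is the graph on $R$ that joins two robots if they share a constraint.

We assume throughout that every robot has a safe state, its home position. In a tabular plant all states are safe. Let $\Delta\ge2$ bound the degrees in $H$, and let $w$ be the treewidth of $H$ plus one. Let $m$ be the total number of transitions and $L$ the largest total duration of a round. Fix a proper coloring $\gamma\colon R\to\{0,\dots,\Delta\}$. Letting the color classes take turns shows that

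$$L\le T^*\le(\Delta+1)L. \tag{1}$$

**Lemma 3.**

(a) A feasible schedule can be turned into one with integer starting times and any prescribed integer period that is at least as large.

(b) Increasing one duration by $u>0$ increases $T^*$ by at most $u$. Decreasing durations keeps every feasible schedule feasible.

*Proof.* The feasibility of a given schedule is witnessed by inequalities $x_b-x_a\ge l_a$, one for each pair of successive transitions and one for the order of each pair of colliding segments. These survive multiplying all times by a factor of at least one and then rounding down. This gives (a). They also survive a decrease of durations.

To lengthen $a$ in a schedule of period $T$, put $t=x_a+l_a/2$ and replace every starting time $x$ by $x+u\lfloor (x-t)/T\rfloor$. The period becomes $T+u$. No witnessing difference decreases, and those whose right-hand side belongs to a copy of $a$ increase by at least $u$. □

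**Remark 4.** In the *makespan version*, each robot executes a finite sequence of transitions once, starting no earlier than time zero, and the last arrival time $M^*$ is minimized. The bounds (1) and Lemma 3 hold for $M^*$ as well. For (b), delay all starts after $t$ by $u$.

**Definition 5.** Let $\mathcal H$ be a class of graphs of bounded degree.

- $\mathcal H$ is *hyperfinite* if it is closed under subgraphs and, for every $p>0$, there is a $c$ with the following property. Every graph in $\mathcal H$ falls into components of at most $c$ vertices after deleting at most a fraction $p$ of its vertices.
- $\mathcal H$ has *dimension at most $d$* if, for every $\rho$, there is a $c$ with the following property. The vertices of every $H\in\mathcal H$ can be partitioned into sets $U_1,\dots,U_{d+1}$ such that, within each $U_j$, joining the vertices at distance at most $\rho$ in $H$ creates components of at most $c$ vertices.

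For bounded degree, the second notion is the usual asymptotic dimension.

**Remark 6.** By [5], bounded-degree classes of bounded treewidth have dimension at most one, and those excluding a fixed minor have dimension at most two. A subgraph-closed class of bounded degree with balanced separators of size $O(k^{1-\alpha})$, $\alpha>0$, is hyperfinite by recursive splitting [15].

For fixed $d$ and $D$, call a layout *spatial* if the robots have base points in $\mathbb R^d$ at mutual distance at least one, and neighbors are at distance at most $D$. This class has bounded degree and is closed under subgraphs. It also has dimension at most $d$. To see this, take $d+1$ grids of cubes of side $M$, shifted by multiples of $M/(d+1)$ in all coordinates. Each coordinate of a point is closer than $M/(2d+2)$ to the walls of at most one grid. So each robot can be assigned to a grid whose walls are at least this far away. For $M>(d+1)\rho D$, each resulting component lies in one cube. Spatial layouts in the plane have treewidth $O(\sqrt k)$ by [17].

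We use the following standard tool several times.

**Lemma 7.** Fix $\Delta$ and $\rho$. Suppose that each vertex of $H$ has a list of at most $p$ values. Suppose further that each vertex has a condition, given as a table, on the values chosen within distance $\rho$ of it. A choice satisfying all conditions, if one exists, can be found in time $(2p)^{O(w)}$ times a polynomial. If the values have costs, a cheapest choice can be found.

*Proof.* Compute a tree decomposition of width $O(w)$ in time $2^{O(w)}k^{O(1)}$. Add to each bag all vertices within distance $\rho$ of it. Since balls are connected, this is again a tree decomposition. Its bags have size $O(w)$, and the vertices of each condition lie in a common bag. Now apply dynamic programming. Both algorithmic steps are described in [6, Chapter 7]. □

## 3 Sweeps and their Properties

From now on, $1/\varepsilon$ is a positive integer. Constants in running times may depend on $\varepsilon$ and on the class of layouts. In error terms $O(\varepsilon)$, they depend only on $\Delta$.

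**Definition 8 (Sweep).** An *$(\varepsilon,c)$-sweep* of $H$ with $n$ steps is a sequence of functions $0=\tau_0\le\tau_1\le\dots\le\tau_n=1$ on $R$ such that, for every $j$,

1. $|\tau_j(r)-\tau_j(s)|\le\varepsilon/n$ for all neighbors $r,s$;
2. the subgraph induced by $\{r:\tau_{j-1}(r)<\tau_j(r)\}$ has components of at most $c$ vertices.

These components are the *teams* of step $j$.

One should read $\tau_j(r)$ as the fraction of the period that robot $r$ has completed after step $j$. For a line of robots, two steps suffice, with $\tau_1$ a triangular wave of slope $\varepsilon/2$ between zero and one. Its valleys separate the teams of the first step, and its peaks separate those of the second.

**Theorem 9.** Let $\mathcal H$ be a class of graphs of maximum degree at most $\Delta$.

(a) If $\mathcal H$ has dimension at most $d$, then for every $\varepsilon$ there is a $c$ such that every $H\in\mathcal H$ has an $(\varepsilon,c)$-sweep with $d+1$ steps.

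(b) If $\mathcal H$ is hyperfinite, the same holds with $\lceil\log_2k\rceil$ steps.

(c) Suppose that $\mathcal H$ is closed under subgraphs, and that for every $\varepsilon$ there is a $c$ such that all its members have $(\varepsilon,c)$-sweeps. Then $\mathcal H$ is hyperfinite.

The sweeps in (a) and (b) can be computed in time $2^{O(w)}k^{O(1)}$.

*Proof.* (a) Put $n=d+1$ and $\rho=n/\varepsilon$. Take the partition of Definition 5 for distance $2\rho$, with components of at most $c'$ vertices. Define

$$\tau_j(r)=\max\Big\{0,\;1-\frac{\operatorname{dist}(r,U_1\cup\dots\cup U_j)}{\rho}\Big\}.$$

These functions increase from zero to one and satisfy condition 1. If $\tau_{j-1}(r)<\tau_j(r)$, then some vertex of $U_j$ has distance less than $\rho$ from $r$. The vertices obtained in this way for two neighbors have distance at most $2\rho$. Hence each team lies within distance $\rho-1$ of one component, and it has at most $c'\Delta^\rho$ members.

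(b) Put $\rho=1/\varepsilon+2$, $B=2\Delta$, and $p=B^{-\rho}/2$. A *height function* is a map $h\colon R\to\mathbb N_0$ whose values on neighbors differ by at most one. Give $r$ the weight $\omega_h(r)=B^{-h(r)}$, so that robots lagging behind are heavy. Let $\Phi(h)$ be the total weight.

We first show that there is a $c$, independent of $H$ and $h$, and a set $S$ such that

$$\omega_h(S)\le p\,\Phi(h)\quad\text{and all components of }H-S\text{ have at most }c\text{ vertices}. \tag{2}$$

This also follows from [8, 20], but for our weights the proof is short. Let $q=2/p$, and delete the lightest residue class of $h$ modulo $q$. Its weight is at most $p\Phi(h)/2$. Within each remaining component the heights differ by less than $q$, so the weights differ by a factor of less than $B^q$. Apply hyperfiniteness to each such component with the fraction $p/(2B^q)$. This deletes at most a fraction $p/2$ of its weight, and (2) follows.

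Now hold $S$ fixed and advance the other robots by setting

$$h'(r)=\min\Big\{h(r)+\rho,\;\min_{s\in S}\big(h(s)+\operatorname{dist}(r,s)\big)\Big\}.$$

This is again a height function. Since $h(r)\le h(s)+\operatorname{dist}(r,s)$, we have $h'\ge h$, with equality on $S$. At most $\Delta^i$ vertices have distance $i$ from a given vertex. Therefore

$$\Phi(h')\le B^{-\rho}\Phi(h)+\omega_h(S)\sum_{i\ge0}\Big(\frac\Delta B\Big)^i\le 2B^{-\rho}\Phi(h)\le B^{1-\rho}\Phi(h).$$

Start from $h_0=0$ and repeat this step $n=\lceil\log_2k\rceil$ times, obtaining $h_1,\dots,h_n$. As $\Phi(h_0)=k\le B^n$, every robot satisfies

$$B^{-h_n(r)}\le\Phi(h_n)\le B^{n(2-\rho)}=B^{-n/\varepsilon}.$$

So $h_n\ge n/\varepsilon$ everywhere. The functions $\tau_j=\min\{1,\varepsilon h_j/n\}$ thus form a sweep, and (2) bounds its teams.

(c) Choose $t$ uniformly in $[0,1)$. Label each $r$ by the index $j$ with $\tau_{j-1}(r)\le t<\tau_j(r)$. Neighbors $r,s$ receive different labels only if $t$ lies between $\tau_j(r)$ and $\tau_j(s)$ for some $j$. This has probability at most $\varepsilon$. So for some $t$, at most $\varepsilon\Delta k/2$ edges have differently labeled ends. After deleting one end of each, every component lies in a team.

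For the running time, note that a fixed bound on component sizes can be checked within a fixed radius. Hence Lemma 7 finds the partition in (a), and a lightest set $S$ in each step of (b). □

In particular, (a) and (c) show that spatial layouts form a hyperfinite class.

## 4 Approximation Schemes

Fix an $(\varepsilon,c)$-sweep with $n\le\max\{d+1,\lceil\log_2k\rceil\}$ steps from Theorem 9, and put $\delta=\varepsilon/n$.

**Rounding.** Round every duration up to a multiple of $\delta L/m$. By Lemma 3(b), this increases $T^*$ by at most $\delta L$, and schedules for the rounded plant are feasible for the original one. The product $n\beta$ increases by at most $\varepsilon L$. Both errors are at most $\varepsilon T^*$. Taking $\delta L/m$ as the new time unit, we may therefore assume

$$1/\delta\le L\le 2m/\delta .$$

Our algorithms try every integer $T$ in the range (1) and return the best schedule found. In the analysis we take $T=\lceil T^*\rceil\le(1+\varepsilon)T^*$. We let $x$ be a feasible integer schedule of period $T$, which exists by Lemma 3(a).

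**Windows.** Put $g=\lceil\delta T\rceil$, so that $ng\le2\varepsilon T$. Define the *cuts* $t_j(r)=\lfloor T\tau_j(r)\rfloor$, and extend them to all $j\in\mathbb Z$ by $t_{j+n}=t_j+T$. Then

$$|t_j(r)-t_j(s)|\le g\quad\text{for neighbors }r,s. \tag{3}$$

At every cut we insert a pause of integer length $\eta\ge g$, where $\eta=O(T)$ is chosen below. This gives the period $T'=T+n\eta$ and the *windows*

$$W_j(r)=[\,t_{j-1}(r)+j\eta,\;t_j(r)+j\eta\,].$$

By (3), for equal or neighboring robots $r,s$,

$$W_i(r)\text{ ends no later than }W_j(s)\text{ begins, whenever }i<j. \tag{4}$$

**Definition 10 (Profile).** A *profile* of robot $r$ splits its unrolled program at safe states into consecutive, possibly empty runs

$$\dots,F_j(r),\,P_j(r),\,F_{j+1}(r),\,P_{j+1}(r),\dots$$

and prescribes integer starting times for the transitions in the *pinned* runs $P_j(r)$. Increasing $j$ by $n$ advances a run by one round and its prescribed times by $T'$. The *free* run $F_j(r)$ must be empty if $W_j(r)$ is a single point. A schedule of period $T'$ *follows* the profile if it uses the prescribed times and executes each $F_j(r)$ within $W_j(r)$.

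We identify profiles that differ only in the numbering of the rounds.

**Lemma 11.** Suppose that every robot has a list of at most $p$ profiles. In time $(2p)^{O(w)}|I|^{O(1)}$, one can find a feasible integer schedule of period $T'$ that follows a listed profile for every robot, if such a schedule exists.

*Proof.* Runs end in safe states, so every segment of a constraint lies within one run. Thus each order or collision requirement concerns at most two runs, belonging to equal or neighboring robots.

By (4), the requirements between $F_i(r)$ and $F_j(s)$ hold automatically for $i\ne j$. If $r,s$ are neighbors and both $F_j(r)$ and $F_j(s)$ are nonempty, then $r$ and $s$ belong to the same team of step $j$, read modulo $n$. Hence a choice of profiles can be followed if and only if the following two conditions hold.

1. The pinned runs satisfy all requirements among themselves.
2. For each $j\in\{1,\dots,n\}$ and each team $K$ of step $j$, the runs $F_j(r)$, $r\in K$, can be placed in their windows, consistently with one another and with the pinned runs of $K$ and its neighbors.

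Condition 1 is checked directly for single robots and pairs of neighbors. For condition 2, record for each member of $K$ how long it has moved within its free run. This is an integer between $0$ and $L$. In one unit of time, each member either moves or, if it is in a state, waits. It may move only inside its window, after its earlier pinned transitions and before its later ones. The clock, the record, and the set of moving members determine which segments are occupied during this unit. So condition 2 asks for a path in a graph with at most $(T+1)(L+1)^c$ nodes, which is polynomial in $|I|$.

Each condition involves only the profiles within distance $c$ of one robot. We tabulate the conditions and apply Lemma 7. □

It remains to find short lists that contain the profiles of a good schedule.

**Theorem 12.** Fix $\varepsilon>0$ and a class of layouts of bounded degree and finite dimension. For tabular plants with layouts in this class, a feasible schedule of period at most $(1+\varepsilon)T^*$ can be computed in time $|I|^{O(w)}$. In particular, the CTMP has a polynomial-time approximation scheme on tabular plants whose layouts have bounded degree and bounded treewidth.

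*Proof.* Use Theorem 9(a), so that $n$ is constant, and put $\eta=2g$. Then $T'\le(1+4\varepsilon)T$.

Let $\mu_a=x_a+l_a/2$ be the midpoint of a transition $a$ of robot $r$. The *level* of $a$ is the index $j$ with $t_{j-1}(r)\le\mu_a<t_j(r)$. Shift every transition of level $j$ by $j\eta$. Levels do not decrease along a program, and they increase by $n$ per round. So we obtain a schedule of period $T'$.

To prove feasibility, let transition $a$ of $r$ collide with transition $b$ of $s$, and suppose $x_a+l_a\le x_b$. If the level of $a$ is at most that of $b$, then $a$ still precedes $b$. Otherwise, let $j$ be the level of $b$. By (3),

$$\mu_b<t_j(s)\le t_j(r)+g\le\mu_a+g.$$

The two transitions do not overlap in $x$, so $(l_a+l_b)/2\le\mu_b-\mu_a$. It follows that

$$x_b+l_b-x_a=\mu_b-\mu_a+\frac{l_a+l_b}{2}<2g=\eta .$$

As $a$ is shifted by at least $\eta$ more than $b$, it now starts after $b$ has arrived. The two transitions have changed order and remain disjoint.

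For each robot, pin the first and the last transition of each level at their new times. The other transitions of level $j$ lie between the midpoints of these two, and hence within $W_j(r)$. They form $F_j(r)$. In the resulting profile, each $P_j(r)$ has at most two transitions, and these start within distance $T$ of $W_j(r)\cup W_{j+1}(r)$. There are only $(2mT')^{O(n)}=|I|^{O(1)}$ profiles of this form.

With these lists, Lemma 11 finds a period of at most $(1+O(\varepsilon))T^*$. Rescaling $\varepsilon$ proves the first claim. The second follows from Remark 6. □

If waiting robots can block others, a cut may meet a robot in an unsafe state. We then move a whole piece of its program into the pause. This also makes the number of profiles independent of the length of the program.

**Theorem 13.** Fix $\varepsilon>0$ and a class $\mathcal H$ of maximum degree at most $\Delta$. Suppose that $\mathcal H$ has dimension at most $d$ and put $n=d+1$, or that $\mathcal H$ is hyperfinite and put $n=\lceil\log_2k\rceil$. For plants with home positions and layouts in $\mathcal H$, a feasible schedule of period at most

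$$(1+\varepsilon)T^*+(\Delta+1)\,n\,\beta$$

can be computed in time $2^{O(nw)}|I|^{O(1)}$.

For spatial layouts in the plane, the additive error is $3(\Delta+1)\beta$ and the running time is $2^{O(\sqrt k)}|I|^{O(1)}$.

*Proof.* Starting at the home position, divide each round into *chunks*. A chunk ends at the first safe state at which its duration is at least $g$, or at the end of the round. Every chunk has duration at most $\lambda=g+\beta$, and a round has at most $1/\delta+1$ chunks. Put

$$\eta=(\Delta+1)(\lambda+g)+g.$$

Consider the open interval that a chunk of robot $r$ occupies in $x$. If it contains no cut, it lies in $[t_{j-1}(r),t_j(r)]$ for exactly one $j$. In this case, put the chunk into $F_j(r)$ and shift it by $j\eta$. Otherwise, take the least $j$ such that the interval contains $t_j(r)$, and let the chunk be $P_j(r)$. Distinct chunks of $r$ occupy disjoint intervals. So each $P_j(r)$ receives at most one chunk, and the assignment respects the order of the program. Execute $P_j(r)$ without waiting, starting at time

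$$t_j(r)+j\eta+g+\gamma(r)(\lambda+g). \tag{5}$$

We check feasibility. Free runs with the same index keep their relative timing, and those with different indices are separated by (4). The run $P_j(r)$ lies within

$$[\,t_j(r)+j\eta+g,\;t_j(r)+(j+1)\eta-g\,].$$

By (3), this interval is contained in the gap between $W_j(s)$ and $W_{j+1}(s)$, both for $s=r$ and for every neighbor $s$. During this gap, $s$ waits in safe states except while it executes $P_j(s)$. For neighbors, the starting times (5) differ by at least $\lambda$, because their colors differ. So there is no collision.

Such a profile is determined by the first chunk of the round $F_1,P_1,\dots,F_n,P_n$ and by the number of chunks in each of these $2n$ runs. There are at most $n/\varepsilon+1$ chunks, which leaves $2^{O(n)}$ possibilities. Lemma 11 finds a schedule of period

$$T'=T+(2\Delta+3)ng+(\Delta+1)n\beta\le(1+O(\varepsilon))T^*+(\Delta+1)n\beta .$$

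Rescaling $\varepsilon$ completes the proof. □

**Corollary 14.** For tabular plants, Theorems 12 and 13 also hold for the makespan version. In particular, the job shop problem has a polynomial-time approximation scheme when the graph joining jobs that share a machine has bounded degree and bounded treewidth.

*Proof.* Round as before, using Remark 4. Close each sequence into a cycle whose home position is the initial state. Take $T=\lceil M^*\rceil$, and let $x$ be the periodic repetition of an integer schedule in $[0,T]$.

The cuts $t_0=0$ and $t_n=T$ lie inside no transition or chunk. So in both proofs, the constructed profiles confine one full round of each robot, from home to home, to the interval $[\eta,T+n\eta]$. This property can be read off from the windows and pinned times. Keep only the profiles that have it. Any feasible schedule following them yields a makespan of at most $T'$. □

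For tabular plants, the additive error in Theorem 13 comes only from long transitions. We remove it by guessing how these interleave. The choice of the threshold between long and short follows a standard idea from shop scheduling [13, 22].

**Theorem 15.** Fix $\varepsilon>0$ and a hyperfinite class $\mathcal H$. There are a constant $C$ and a computable function $f$ such that, for tabular plants with $k$ robots and layouts in $\mathcal H$, a feasible schedule of period at most $(1+\varepsilon)T^*$ can be computed in time $f(k)\,|I|^C$.

*Proof.* We work with the original, unrounded plant. Put $\kappa=(\Delta+1)\lceil\log_2k\rceil$ and $\kappa'=\kappa+4\Delta+6$.

*Threshold.* Let $\lambda_i=2^{-i}L$, and let $q_i$ count the transitions longer than $\lambda_i$. A transition $a$ contributes at most $2l_a$ to $\sum_{i\ge1}\lambda_iq_i$. Hence $\sum_{i\ge1}(2q_i+1)\lambda_i\le(4k+1)L$. So for some $i\le(4k+1)\kappa'/\varepsilon$, the numbers $\lambda=\lambda_i$ and $q=q_i$ satisfy

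$$(2q+1)\,\kappa'\lambda\le\varepsilon L. \tag{6}$$

Call a transition *long* if its duration exceeds $\lambda$, and *short* otherwise. Greedily group consecutive short transitions of each round into chunks of duration at most $2\lambda$. There are $q\le k2^i$ long transitions and at most $2^i+q+1$ chunks per robot. Both numbers are bounded in terms of $k$.

*Itineraries.* An *itinerary* with $e$ epochs assigns to each unrolled transition $a$ a nonempty finite interval $J_a\subset\mathbb Z$ of epochs. This interval is a single epoch if $a$ is short, and it advances by $e$ per round. We require:

1. If $b$ succeeds $a$, then $\min J_b\ge\max J_a$, with strict inequality if $a$ or $b$ is long.
2. A long transition shares no epoch with a transition that collides with it.

An itinerary yields a feasible schedule as follows. The short transitions of epoch $j$ form a makespan instance whose layout is a subgraph of $H$. If $M_j^*$ is its optimum, Corollary 14 finds a makespan $y_j\le(1+\varepsilon)M_j^*+\kappa\lambda$ in time $k^{O(k)}|I|^{O(1)}$. Reading indices modulo $e$, solve the linear program

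$$\min\sum_{j=1}^e z_j\quad\text{subject to}\quad z_j\ge y_j\text{ for all }j,\qquad\sum_{j\in J_a}z_j\ge l_a\text{ for all long }a. \tag{7}$$

Run the epochs one after another with lengths $z_j$, and start each long transition at the beginning of its first epoch. Conditions 1 and 2 give feasibility.

Call an itinerary *greedy* if every transition of a chunk, except the first, is in the earliest epoch that is not before that of its predecessor and contains no long transition colliding with it. A greedy itinerary is determined by $e$, the intervals of the long transitions, and the epochs of the first transitions of the chunks. Up to the numbering of rounds, the number of greedy itineraries with $e\le2q+1$ is thus bounded in terms of $k$. The algorithm tries all of them.

*Analysis.* Take an optimal schedule. Cut the time axis at the multiples of $T^*$ and at all starting and arrival times of long transitions. This gives $e\le2q+1$ left-closed, right-open epochs per period, with lengths $\ell_j$. Assign each long transition to the epochs it covers, and each short one to the epoch in which it starts. This is an itinerary.

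Make it greedy by reassigning the transitions of each chunk in order, leaving the first in place. By induction, no transition moves to a later epoch, since its old epoch remains admissible. Hence conditions 1 and 2 are preserved.

The short transitions that stay in epoch $j$ can be executed as in the optimal schedule, within time $\ell_j+\lambda$. A robot's newcomers to epoch $j$ come from later epochs, so they follow those that stay. They belong to a chunk that begins no later than epoch $j$ and originally extended beyond it. Each robot has at most one such chunk. Executing the newcomers afterwards, one color class at a time, takes time at most $2(\Delta+1)\lambda$. Thus

$$M_j^*\le\ell_j+(2\Delta+3)\lambda\qquad\text{and}\qquad y_j\le(1+\varepsilon)\ell_j+\kappa'\lambda .$$

So $z_j=(1+\varepsilon)\ell_j+\kappa'\lambda$ is feasible for (7). By (6), its value is at most $(1+2\varepsilon)T^*$. Rescaling $\varepsilon$ completes the proof. □

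## 5 Limits of Approximation

The first two hardness results use a common construction. Take an integer $N$ and a graph whose oriented edges $rs$ carry sets $D_{rs}\subseteq\mathbb Z_N$. In the associated *difference plant*, every robot has $N$ unit transitions, labeled in order by $\mathbb Z_N$. Transition $a$ of $r$ collides with transition $b$ of a neighbor $s$ unless $b-a\in D_{rs}$.

This plant is tabular. If there is a $\pi\in\mathbb Z_N^R$ with $\pi_s-\pi_r\in D_{rs}$ on all edges, then $T^*=N$: let $r$ execute transition $\pi_r+t$ during $(t,t+1)$.

**Theorem 16.** Let $\mathcal H$ have bounded degree and be closed under topological minors. Unless $P=NP$, the CTMP on tabular plants with layouts in $\mathcal H$ has a polynomial-time approximation scheme if and only if $\mathcal H$ has bounded treewidth.

*Proof.* Sufficiency is Theorem 12. If the treewidth is unbounded, then $\mathcal H$ contains all walls, that is, all hexagonal grids, by the grid theorem [19].

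Deciding whether a planar graph $G$ of maximum degree four is 3-colorable is *NP*-hard [10]. A subdivision of $G$ can be embedded in a square grid in polynomial time [25], and square grids are minors of walls of proportional size. So we can construct a wall containing $G$ as a minor. Put $N=72$. Use the set $\{0\}$ on edges within a branch set, $\{24,48\}$ on edges representing edges of $G$, and $\{0,24,48\}$ on all others. If $G$ is 3-colorable, then $T^*=72$.

Conversely, take a feasible schedule with $T\le73$. Let $x_r$ be a starting time of transition $0$ of $r$, and put $\varphi_r=-Nx_r/T\in\mathbb R/N\mathbb Z$. A robot waits at most one unit per period. So if $r$ executes transition $a$ at time $t$, then $\sigma=(t-x_r)\bmod T$ lies in $(a,a+2)$. Also $\sigma-1\le N\sigma/T\le\sigma$. Hence $\varphi_r+Nt/T-a$ lies in $(-1,2)$ modulo $N$.

Any two neighbors move simultaneously at some time. Therefore $\varphi_s-\varphi_r$ is within distance less than $3$ of some $d_{rs}\in D_{rs}$. The signed sum of the $d_{rs}$ around a hexagon is then within distance less than $18$ of zero. It is a multiple of $24$, so it vanishes in $\mathbb Z_{72}$. The hexagons generate all cycles, and thus $d_{rs}=\pi_s-\pi_r$ for some $\pi$ with values in $\{0,24,48\}$. This gives a 3-coloring of $G$. Approximation within $73/72$ is therefore *NP*-hard. □

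**Theorem 17.** The following hold for tabular plants with unit durations and every computable function $f$.

(a) Under the Exponential Time Hypothesis (ETH), there are absolute constants $\Delta$ and $\varepsilon>0$ such that no algorithm finds $(1+\varepsilon)$-approximations on all layouts of maximum degree $\Delta$ in time $f(k)|I|^{O(1)}$.

(b) Unless $FPT=W[1]$, there is a class of spatial layouts in the plane on which no approximation scheme runs in time $f(k,\varepsilon)|I|^C$ with $C$ independent of $\varepsilon$.

*Proof.* Take a binary constraint satisfaction problem with alphabet $\{0,\dots,\sigma-1\}$ whose constraint graph has maximum degree at most a constant $D$. Let $\chi$ be a proper coloring of this graph with colors $0,\dots,D$, and put $N=\sigma^{D+1}$. Introduce robots $v^0,v^1$ for each variable $v$. For all variables $v$ and constraints $uv$, set

$$D_{v^0v^1}=\{y\sigma^{\chi(v)}:0\le y<\sigma\},\qquad D_{u^0v^0}=\{0\},$$

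$$D_{u^1v^1}=\{z\sigma^{\chi(v)}-y\sigma^{\chi(u)}:(y,z)\text{ is allowed for }(u,v)\}.$$

The difference plant has polynomial size and degree at most $D+1$. A satisfying assignment gives $T^*=N$.

Conversely, whenever $v^0$ and $v^1$ both move, the difference of their labels defines a value $y_v$. If all four robots of a constraint $uv$ move, then

$$y_v\sigma^{\chi(v)}+y\sigma^{\chi(u)}\equiv z\sigma^{\chi(v)}+y_u\sigma^{\chi(u)}\pmod N$$

for some allowed pair $(y,z)$. Comparing digits in base $\sigma$ gives $(y_u,y_v)=(y,z)$.

If $T\le(1+\varepsilon)N$, each robot waits for at most a fraction $\varepsilon$ of the time. So at some moment, the values satisfy all but a fraction $4\varepsilon$ of the constraints. If $\varepsilon<1/k$, then at some moment all robots move and all constraints are satisfied.

By [11], ETH implies that for some $\varepsilon_0>0$, no fixed-parameter algorithm in the number of variables distinguishes satisfiable binary instances from those in which every assignment violates a fraction $\varepsilon_0$ of the constraints. The standard expander replacement [7] makes the degree constant and loses only a constant factor in $\varepsilon_0$. This proves (a).

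Binary constraint satisfaction on square grids is $W[1]$-hard in the number of variables, since it contains Grid Tiling [6, Chapter 14]. Our layout then consists of two grids joined by a matching, which is spatial in the plane. Taking $\varepsilon=1/(2k)$ proves (b). □

Finally, the additive error of Theorem 13 cannot be removed when waiting robots block others.

**Theorem 18.** Consider plants with home positions whose layouts have maximum degree four and treewidth two. For every fixed $0\le\varepsilon<1/12$, it is *NP*-hard to find a feasible schedule of period at most $(1+\varepsilon)T^*+\beta/4$.

*Proof.* Take a 3-SAT formula with $v$ variables in which no clause repeats a variable. For clause $i$, introduce robots $A_i,B_i$ with transitions $0,\dots,4v+1$, and a robot $C_i$ with transitions $0,1,2$. Every round starts at home. Transition $0$ has a large duration $U$, and all others have duration one. Transitions $4j-2$ and $4j-1$ form *zone* $j$.

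For transitions $a$ of $r$ and $b$ of $s$, write $a\prec b$ for the collision constraint between the segment of $r$ from home through $a$ and the segment of $s$ from $b$ back to home. For two rounds of $r$ and $s$ that overlap in time, it forces $a$ to arrive before $b$ starts. We impose the following constraints.

1. For the pairs $A_i,A_{i+1}$ and $B_i,B_{i+1}$, we require $t\prec t+1$ for all $t\le4v$, in both directions.
2. For $A_i,B_i$, we require $4j\prec4j+1$ for $0\le j\le v$, in both directions. Zones with equal numbers collide.
3. Between $C_i$ and each of $A_i,B_i$, we require $0\prec1$ in both directions. We also require $1\prec4v+1$ from $C_i$ to each of them.
4. If variable $j$ occurs positively in clause $i$, *mark* the state after zone $j$ of $A_i$ and the state before zone $j$ of $B_i$. If it occurs negatively, exchange the two robots. The home position and the marked states split the programs of $A_i$ and $B_i$ into segments. Each of these collides with transition $1$ of $C_i$.

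The home positions are safe, and $\beta\le U+4v+1$. The layout is a ladder with a triangle on each rung.

Suppose the formula is satisfiable. All robots execute transition $0$ together. Afterwards the $A_i$ move in unison, and so do the $B_i$. For each $j$, both groups execute $4j-3$ together. One group then passes zone $j$, namely the $A_i$ if variable $j$ is true and the $B_i$ otherwise. Both groups pause for one unit, the other group passes the zone, and both execute $4j$. Each $C_i$ executes transition $1$ in the pause of one of its true literals. All robots finish with a common last step. Hence $T^*\le U+7v+1$.

Conversely, take a feasible schedule with $T<4U/3$. A robot is at home for at most $T-U<U$ time units per period. So each of a neighbor's rounds overlaps one of its rounds. The constraints $0\prec1$ show that overlapping rounds of neighbors start at most $T-U<T/4$ apart.

Choose one round per robot so that the chosen rounds overlap along the spanning tree with edges $A_iA_{i+1}$, $A_iB_i$, and $A_iC_i$. The ends of any other edge $rs$ have distance at most three in this tree. A round of $s$ that overlaps the chosen round of $r$ thus starts less than $T$ away from the chosen round of $s$, and so equals it. Hence all relations $\prec$ hold as precedences among the chosen rounds.

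By item 1, zone $j$ of $A_i$ overlaps zone $j$ of $A_{i+1}$ in time, and likewise for $B_i$ and $B_{i+1}$. Suppose $A_i$ passes this zone before $B_i$, while $B_{i+1}$ passes it before $A_{i+1}$. The entry and exit times then satisfy

$$\operatorname{exit}(A_i)\le\operatorname{entry}(B_i)<\operatorname{exit}(B_{i+1})\le\operatorname{entry}(A_{i+1})<\operatorname{exit}(A_i),$$

which is impossible. By symmetry, the order is the same for all $i$. Set variable $j$ to true if the $A_i$ go first.

By items 3 and 4, both $A_i$ and $B_i$ wait in marked states while $C_i$ executes transition $1$. By item 2, these states belong to the same variable. The corresponding literal of clause $i$ is therefore true, and the formula is satisfied.

Choose $U$ as a sufficiently large constant multiple of $v$, so that $(5/4+\varepsilon)(U+7v+1)<4U/3$. An algorithm with the stated guarantee then decides satisfiability. □

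## 6 Conclusion and Outlook

When waiting robots are out of the way, the layout alone can make the cycle time approximable, however complicated the collision tables are. Lines, rings, and trees of bounded degree admit a polynomial-time approximation scheme. On hyperfinite classes, which include the spatial layouts, the number of robots can be removed from the exponent. When waiting robots can block others, the additional error is governed by the travel time between safe states. This gives plant designers a reason to provide such states frequently.

The results are theoretical. The exponents grow quickly as $\varepsilon$ decreases, the function $f$ in Theorem 15 is very large, and we report no experiments. In practice, one could try solving the team problems of Lemma 11 with integer programs like those of [12].

Three questions remain open here. Our schemes need bounded degree, and we do not settle the tabular problem on stars. Hyperfiniteness is necessary for sweeps, but Theorem 17 does not prove hardness on every subgraph-closed class that fails to be hyperfinite. Finally, inserting pauses relies on unrestricted waiting, so finite upper bounds on waiting times call for a different method.
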